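\documentclass[10pt,twocolumn]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}

\begin{document}

\title{\Large Modularity Component Analysis via One Orthogonal Projection}
\author{Claude}
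\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorems of Jiang and Meyer on the modularity components of an uncentered data matrix. Projecting the data onto the hyperplane perpendicular to their mean gives a closed formula for the components, and each theorem follows from that formula by one line of matrix algebra. No eigenvalue perturbation theory or induction is needed, and the original assumptions on the eigenvalues are removed. The formula also shows that the modularity components are the principal components of the projected data.
\end{abstract}

\section{Introduction}
This paper aims to simplify the proof that modularity components behave like principal components. Jiang and Meyer \cite{JM} introduced these components and proved three theorems about them. The components are mutually orthogonal. The coordinates of the data along a component form an eigenvector of the modularity matrix. Finally, and this is their main result, once the first $i-1$ components are removed from the data, the $i$-th one carries the largest remaining modularity.

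Modularity is due to Newman and Girvan \cite{NG}, and its matrix form to Newman \cite{N}. Let $\bX$ be a real $p\times n$ matrix of rank $k$ whose columns are the data points, and let $\ve\in\mathbb{R}^n$ be the vector of ones. Put $\bA=\bX^T\bX$, $\vd=\bA\ve$ and $2m=\ve^T\vd$. The modularity matrix of $\bX$ is
\begin{equation}\label{eq:B}
\bB=\bA-\frac{\vd\vd^T}{2m},
\end{equation}
and the modularity of a unit vector $\vs$ is $\vs^T\bB\vs$. Since $2m=\|\bX\ve\|_2^2$, the matrix $\bB$ is defined exactly when $\bX\ve\ne\mathbf{0}$. This will be our only assumption.

The proof in \cite{JM} is the only earlier one known to us. It first expands the eigenvectors of $\bB$ in the singular vectors of $\bX$, using the interlacing theorem and the eigenvector formula for rank-one modifications \cite{BNS}. For that purpose it assumes that the positive eigenvalues of $\bA$ and $\bB$ are simple and strictly interlaced. The projection theorem is then checked in singular vector coordinates. The main theorem is proved one component at a time, with a maximization argument and Brauer's theorem at each stage.

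We replace these steps by a single orthogonal projector $\bP$. It satisfies $\bB=\bX^T\bP\bX$, the components lie in its range, and it stays the same when they are removed from the data. We use only the spectral theorem and the fact that $\bX\bX^\dagger$ is the orthogonal projector onto the range $R(\bX)$, where $\bX^\dagger$ is the Moore--Penrose inverse.

The factorization of $\bB$ is itself known. Formula \eqref{eq:B} is a case of Wedderburn's rank reduction \cite{W,CFG} and occurs in the centroid method of factor analysis \cite{CF}. K\k{e}dzierski \cite[Remark 8.3]{K} writes such reductions of semidefinite matrices with an orthogonal projector. Rubinov \cite[Box 1]{R} observes that regressing out the mean signal produces data whose Gram matrix is $\bB$, up to a rescaling of the columns. The matrix $\bX^T\bP$ also appears, multiplied out, in the orthogonality proof of \cite{JM}, and our equation \eqref{eq:gram} is essentially the last step of that proof. Our contribution is to derive the existence of the components and all three theorems from the projector.

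Section 2 constructs the components, Section 3 proves the three theorems, and Section 4 concludes. Appendix \ref{app:exp} recovers the singular vector expansions of \cite{JM}, which the proof does not use. Appendix \ref{app:ex} gives data that the original assumptions exclude.

\section{Construction of the Modularity Components}
Two lemmas precede the definition. The first factors $\bB$, and the second evaluates the vectors from which the components are made. Let
\begin{equation}\label{eq:P}
\vw=\bX\ve,\qquad \bP=\bI-\frac{\vw\vw^T}{\vw^T\vw},\qquad \bY=\bP\bX.
\end{equation}
Thus $\bP$ is the orthogonal projector onto $\vw^\perp$, and it depends on the data only through their sum $\vw$.

\begin{lemma}\label{lem:factor}
We have $R(\bY)=R(\bX)\cap\vw^\perp$ and
\begin{equation}\label{eq:factor}
\bB=\bX^T\bP\bX=\bY^T\bX=\bY^T\bY.
\end{equation}
In particular, $\bB$ is positive semidefinite of rank $k-1$.
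\end{lemma}
\begin{proof}
For \eqref{eq:factor}, substitute $\vd=\bX^T\vw$ and $2m=\vw^T\vw$ in \eqref{eq:B}, and use $\bP=\bP^T=\bP^2$. Because $\vw$ is a nonzero vector of $R(\bX)$, the projector $\bP$ maps $R(\bX)$ onto $R(\bX)\cap\vw^\perp$, which has dimension $k-1$.
\end{proof}

By the spectral theorem we may therefore write
\begin{equation}\label{eq:spec}
\bB=\sum_{j=1}^{k-1}\beta_j\vb_j\vb_j^T,\qquad \beta_1\ge\cdots\ge\beta_{k-1}>0,
\end{equation}
with orthonormal eigenvectors $\vb_j$. Any such choice will do when eigenvalues are repeated. In this section and the next, $i$ and $j$ lie between $1$ and $k-1$.

\begin{lemma}\label{lem:m}
We have $\bB\bX^\dagger=\bY^T$. The vector $\vm_i$ given by $\vm_i^T=\vb_i^T\bX^\dagger$ satisfies
\begin{equation}\label{eq:m}
\vm_i=\frac{\bY\vb_i}{\beta_i}.
\end{equation}
\end{lemma}
\begin{proof}
Since $R(\bY)\subseteq R(\bX)$, we get $\bB\bX^\dagger=\bY^T\bX\bX^\dagger=\bY^T$. Multiplying on the left by $\vb_i^T$ gives $\beta_i\vm_i^T=\vb_i^T\bY^T$.
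\end{proof}

As $\|\bY\vb_i\|_2^2=\beta_i>0$, the vector $\vm_i$ is nonzero. So the definition from \cite{JM} makes sense with no condition on the eigenvalues.

\begin{definition}
The unit vector $\vc_i=\vm_i/\|\vm_i\|_2$ is called the $i$-th modularity component of $\bX$.
\end{definition}

\section{Properties of the Modularity Components}
We now prove Theorems 3.1, 3.2 and 3.3 of \cite{JM}, under the same numbers and without their eigenvalue assumptions. Orthogonality comes first.

\begin{theorem}\label{thm:orth}
We have $\bB=(\bB\bX^\dagger)(\bB\bX^\dagger)^T$, and $\vc_i\perp\vc_j$ whenever $i\ne j$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:m}, the first claim is $\bB=\bY^T\bY$. For the second, \eqref{eq:m} gives
\begin{equation}\label{eq:gram}
\vm_i^T\vm_j=\frac{\vb_i^T\bB\vb_j}{\beta_i\beta_j}=\frac{\vb_i^T\vb_j}{\beta_i},
\end{equation}
which vanishes for $i\ne j$.
\end{proof}

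The next theorem identifies the coordinates of the original, unprojected data along a component.

\begin{theorem}\label{thm:proj}
The orthogonal projection of $\bX$ onto the span of $\vc_i$ is
\begin{equation}\label{eq:proj}
\vc_i\vc_i^T\bX=\frac{1}{\|\vm_i\|_2}\,\vc_i\vb_i^T.
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:m} and $\bY^T\bX=\bB$,
\begin{equation}\label{eq:score}
\vc_i^T\bX=\frac{\vb_i^T\bB}{\beta_i\|\vm_i\|_2}=\frac{\vb_i^T}{\|\vm_i\|_2}.
\end{equation}
Multiply on the left by $\vc_i$.
\end{proof}

It remains to prove the main theorem. The idea is that the components are perpendicular to $\vw$, so removing them changes neither $\vw$ nor $\bP$.

\begin{theorem}\label{thm:main}
For $1\le i\le k-1$ we have
\begin{equation}\label{eq:norm}
\beta_i=\frac{1}{\|\vm_i\|_2^2}.
\end{equation}
Furthermore, the modularity matrix $\bB_i$ of
\begin{equation}
\bX_i=\bX-\sum_{j<i}\vc_j\vc_j^T\bX
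\end{equation}
is defined, its largest eigenvalue is $\beta_i$, and $\bB_i\vb_i=\beta_i\vb_i$.
\end{theorem}
\begin{proof}
Equation \eqref{eq:norm} is \eqref{eq:gram} with $j=i$. Hence \eqref{eq:score} says that $\vc_j^T\bX=\sqrt{\beta_j}\,\vb_j^T$ for every $j$.

Let $\bC=\sum_{j<i}\vc_j\vc_j^T$. The $\vc_j$ are orthonormal, and they lie in $R(\bY)\subseteq\vw^\perp$ by \eqref{eq:m}. So $\bC\vw=\mathbf{0}$ and $\bC^2=\bC\bP=\bP\bC=\bC$. Now $\bX_i=(\bI-\bC)\bX$ satisfies $\bX_i\ve=\vw\ne\mathbf{0}$. Thus $\bB_i$ is defined, and \eqref{eq:factor} applies to $\bX_i$ with the same $\bP$:
\begin{align*}
\bB_i&=\bX^T(\bI-\bC)\bP(\bI-\bC)\bX=\bX^T(\bP-\bC)\bX\\
&=\bB-\sum_{j<i}\beta_j\vb_j\vb_j^T=\sum_{j=i}^{k-1}\beta_j\vb_j\vb_j^T.
\end{align*}
This is a spectral decomposition of $\bB_i$ whose leading eigenpair is $(\beta_i,\vb_i)$.
\end{proof}

Thus the largest modularity of a unit vector for the data $\bX_i$ is $\beta_i$, and $\vb_i$ attains it. If the $\beta_j$ are distinct, as assumed in \cite{JM}, the last display shows that the maximizer is unique up to sign.

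Formula \eqref{eq:m} also explains the likeness to principal component analysis. The data $\bY$ are centered, because $\bY\ve=\bP\vw=\mathbf{0}$. Moreover $\vc_i=\bY\vb_i/\sqrt{\beta_i}$, which is the usual passage from a right singular vector of $\bY$ to a left one, and so $\bY\bY^T\vc_i=\beta_i\vc_i$. The modularity components of $\bX$ are therefore the principal component directions of $\bY$, in order of decreasing variance.

\section{Conclusion}
The three theorems of Jiang and Meyer follow from the identities $\bB=\bX^T\bP\bX$ and $\vm_i=\bP\bX\vb_i/\beta_i$, and they hold whenever the modularity matrix is defined. Modularity component analysis differs from principal component analysis only in how the mean is brought to zero: the data are projected along their mean instead of being translated by it.

\appendix
\section*{Appendices}

\section{The Singular Vector Expansions}\label{app:exp}
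For completeness we derive Lemmas 2.1 and 2.2 of \cite{JM}. Let $\bX=\sum_{j=1}^k\sigma_j\vu_j\vv_j^T$ be a singular value decomposition with $\sigma_1\ge\cdots\ge\sigma_k>0$, and put $\alpha_j=\sigma_j^2$.

\begin{lemma}
Let $1\le i\le k-1$ and suppose $\beta_i\notin\{\alpha_i,\alpha_{i+1}\}$. Then the numbers
\[
\gamma_{ij}=\frac{\vv_j^T\vd}{(\alpha_j-\beta_i)\|\vd\|_2},\qquad 1\le j\le k,
\]
are defined, and for some $\tau\ne0$,
\[
\vb_i=\tau\sum_{j=1}^k\gamma_{ij}\vv_j,\qquad
\vm_i=\tau\sum_{j=1}^k\frac{\gamma_{ij}}{\sigma_j}\vu_j.
\]
\end{lemma}
\begin{proof}
We start with the standard dimension count for interlacing. Choose a unit vector $\vs$ in the span of $\vb_1,\dots,\vb_i$ orthogonal to $\vv_1,\dots,\vv_{i-1}$, and a unit vector $\vt$ in the span of $\vv_1,\dots,\vv_{i+1}$ orthogonal to $\vd,\vb_1,\dots,\vb_{i-1}$. Then
\begin{gather*}
\beta_i\le\vs^T\bB\vs\le\vs^T\bA\vs\le\alpha_i,\\
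\alpha_{i+1}\le\vt^T\bA\vt=\vt^T\bB\vt\le\beta_i.
\end{gather*}
Hence $\alpha_{i+1}<\beta_i<\alpha_i$, and no $\alpha_j$ equals $\beta_i$. Also $\vd\ne\mathbf{0}$, since $\ve^T\vd>0$. The equation $\bB\vb_i=\beta_i\vb_i$ reads
\[
(\bA-\beta_i\bI)\vb_i=\tau\frac{\vd}{\|\vd\|_2},\qquad \tau=\frac{\|\vd\|_2\,\vd^T\vb_i}{2m}.
\]
Multiplying by $\vv_j^T$ gives $\vv_j^T\vb_i=\tau\gamma_{ij}$. By \eqref{eq:score}, $\vb_i$ lies in $R(\bX^T)$, the span of $\vv_1,\dots,\vv_k$. This proves the first expansion and forces $\tau\ne0$. The second follows from $\vv_j^T\bX^\dagger=\vu_j^T/\sigma_j$.
\end{proof}

The factor $\tau$ only normalizes $\vb_i$. It is omitted in Lemma 2.1 of \cite{JM}, but the proof of Theorem 3.3 there takes $\vb_i$ to be a unit vector, as we do. For any other scaling, \eqref{eq:norm} becomes $\beta_i=\|\vb_i\|_2^2/\|\vm_i\|_2^2$, and the other assertions of the three theorems are unchanged.

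\section{Examples outside the Original Assumptions}\label{app:ex}
Take the two data points $(2,1)^T$ and $(2,-1)^T$. Then $\vw=(4,0)^T$ and
\[
\bA=\begin{pmatrix}5&3\\3&5\end{pmatrix},\qquad
\bY=\begin{pmatrix}0&0\\1&-1\end{pmatrix}.
\]
Here $\beta_1=\alpha_2=2$, so $\gamma_{12}$ is undefined. With $\vb_1=(1,-1)^T/\sqrt2$, formula \eqref{eq:m} still gives $\vm_1=(0,1/\sqrt2)^T$. Thus $\vc_1=(0,1)^T$, the direction that separates the two points.

For repeated eigenvalues, take $\bX=\bI_n$ with $n\ge3$. Then $\bB=\bI-\ve\ve^T/n$, and every $\alpha_j$ and $\beta_i$ equals $1$. Any orthonormal basis $\vb_1,\dots,\vb_{n-1}$ of $\ve^\perp$ may be used, and the theorems of Section 3 hold with $\vc_i=\vb_i$.

\end{document}
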